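# Boosting from a Held-Out Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

HumanBoost (Pareek & Ravikumar, 2013) trains each learner on $m$ examples and, because people memorize, measures its edge only on the remaining ones. We show that an edge of this kind is worth much more than an ordinary edge. Suppose a binary learner has leave-one-out edge $\gamma$ on every correctly labeled set of $m+1$ instances. Suppose also that its lessons may contain made-up labels and the item to be classified. Then $O(m^2\epsilon^{-1}\log(1/\epsilon))$ labeled examples suffice for expected error $\epsilon$, however small $\gamma$ is, using $\mathrm{poly}(m/\epsilon)\cdot\tilde O(\gamma^{-2})$ calls. We also find how fast the edge can grow with the lesson. Multiplying $m+1$ by $\rho\in[1,2)$ turns edge $\gamma$ into $\gamma^{1-\log_2\rho}$, up to a factor $O(m\log(2/\gamma))$. For $2^{-\sqrt{m+1}}\le\gamma\le 1/(m+1)$, an example shows that no method beats this by more than a factor polynomial in $m$.

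## 1. What is a held-out edge worth?

A learner can beat random guessing by generalizing, or by remembering what it was shown. The usual definition of weak learning gives credit for both. Memorizing $m$ out of $m/\gamma$ arbitrary labels earns an edge of order $\gamma$, so no booster can manage in general with $o(m/\gamma)$ labeled examples (Blanc et al., 2024). The classical efficient boosters use about $m/\gamma^2$ (Freund, 1995).

Pareek & Ravikumar (2013) boost people, who can study only a few distinct, unweighted examples. Their algorithm trains a worker on a lesson $S$ from the dataset $D$ and computes the edge on $D-S$. They regard this as a source of error forced on them by memorization. However, it also removes the reason for the lower bound above.

In this paper we take the held-out edge as the weak learning assumption and ask how far it can be boosted. Our contributions are as follows.

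(a) We give a booster with polynomially many calls whose number of labeled examples **does not depend on $\gamma$** (Theorem 2.5). It shows learners made-up labels and trains new learners at prediction time.

(b) We determine the **exponent of edge amplification**. With lessons of $n-1$ examples, where $m+1\le n<2(m+1)$, the best held-out edge that can be guaranteed is
$$\gamma^{\theta},\qquad \theta=\log_2\frac{2(m+1)}{n},$$
up to factors polynomial in $m$, for $2^{-\sqrt{m+1}}\le\gamma\le1/(m+1)$ (Theorems 2.6 and 3.1). Thus about 41% more examples take the square root of a very small edge. The construction makes $\tilde O(\gamma^{-2})$ calls, and the lower bound allows unlimited computation.

(c) We check that some extra access is needed for (a). A booster whose lessons contain only instances from its labeled sample needs $\Omega(m/\gamma^2)$ labels, even with a held-out edge (Proposition 3.2).

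**Related work:** A positive held-out edge excludes at least one labeling of every $m+1$ instances. The one-inclusion graph method (Haussler et al., 1994) therefore gives a label bound free of $\gamma$, but listing the excluded labelings takes exponentially many calls in $m$. Contribution (a) avoids that cost.

Helmbold & Warmuth (1995) showed how to predict from a consistency test, and that about $2d$ examples suffice for weak learning in VC dimension $d$. Vadhan (2017), Kothari & Livni (2018) and Daskalakis & Golowich (2024) also learn from such tests, with sample bounds cubic in the size of the test or in the VC dimension. Their tests reject most random labelings. Our starting test may reject only a fraction of order $\gamma$, and repeating it on fresh data would cost a factor $1/\gamma$ in labels. We amplify it on a single small sample. We then convert it into a learner at quadratic cost.

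The amplification rests on an inequality for harmonic means (Lemma 2.2). As we recall it, this functional and the case $p=1/4$ are due to Korten (2026), in work on circuit lower bounds. The branch $p>1/2$, which gives the exponent in (b), is new to our knowledge. We prove both branches.

**Applications:** Pareek & Ravikumar propose using crowds to stretch a small labeled set. Our label bound improves on $m/\gamma^2$ when $\gamma\ll1/\sqrt m$, that is, for short lessons and faint edges. Their Opinion Spam workers, for instance, averaged 51% accuracy after ten examples. Our results are theoretical: the constants are large, and we do not claim that people satisfy our assumption.

## 2. Boosting Learners with a Held-Out Edge

We first define the model and use the learner to test labelings. We then bound the number of labelings that pass the test. Finally, we give the booster and its analysis.

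**Learners:** Let $c:X\to\{\pm1\}$ be the target on a countable domain, and put $M=m+1\ge 2$. A *lesson* is a list of $m$ distinct labeled instances, presented in random order. In one *call*, a fresh learner studies a lesson and labels one further instance. Calls are independent, and the law of the answer is a fixed function of the lesson and the query. This function may reflect prior knowledge of $c$. On wrongly labeled lessons it is arbitrary.

Given $M$ distinct instances with labels $\sigma$, hold out a uniformly random one, say the $i$th, and ask for its label after teaching the rest. The *score* is the answer times $\sigma_i$. The learner has **held-out edge** $\gamma\in(0,1]$ if the expected score is at least $\gamma$ whenever the labels come from $c$.

By averaging, this is equivalent to the following condition: on every correctly labeled set $D$ of more than $m$ instances, a uniformly random lesson $S$ gives expected correlation at least $\gamma$ on $D-S$. This correlation is twice HumanBoost's edge under uniform weights. The booster knows $m$ and $\gamma$.

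If two of the $M$ instances coincide, we make no call and define the score as $\sigma_i\sigma_j$ for the first such pair.

Now fix $x_1,\dots,x_n$ with $n\ge M$, and let $y_i=c(x_i)$. For an $M$-set $J\subseteq[n]$ and $\sigma\in\{\pm1\}^n$, let $L_J(\sigma)$ be the expected score on the positions $J$. It depends only on $\sigma_J$, and
$$L_J(y)\ge\gamma,\qquad \mathbb E_\sigma L_J(\sigma)=0$$
for uniform $\sigma$. The second identity holds because the learner does not see the held-out label. Define
$$g_J=(\gamma-L_J)_+\in[0,2],\qquad F(\sigma)=\mathbb E_J\,g_J(\sigma)^2,$$
where $J$ is a uniform $M$-set. Then $F(y)=0$, while $\mathbb E_\sigma g_J\ge\gamma$ for every $J$.

**Auditing a labeling:** A large value of $F$ can come from rare large shortfalls or from frequent small ones. We search all scales, following Levin's work investment strategy (see Goldreich, 2014).

**Proposition 2.1** *For $\lambda\in(0,1]$ and $\xi\in(0,1/2]$, there is a test $\mathrm{AUDIT}(\lambda,\xi)$ making $O(\lambda^{-1}\log^4(2/(\lambda\xi)))$ calls. It accepts $y$ with probability at least $1-\xi$. It rejects each $\sigma$ having $F(\sigma)\ge\lambda$ with probability at least $1-\xi$.*

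*Proof.* Let $v$ range over the powers of two in $(\sqrt\lambda/4,2]$, and let $d$ be their number. For each $v$, draw $s_v=\lceil 8dv^2\lambda^{-1}\ln(2/\xi)\rceil$ uniform sets $J$, and put $s=\sum_v s_v$. On each set, average $\lceil8v^{-2}\ln(4s/\xi)\rceil$ independent scores. Reject if some average at scale $v$ is at most $\gamma-v/2$. Summing over $v$ gives the bound on calls.

By Hoeffding's inequality, with probability at least $1-\xi/2$ every average differs from its mean by less than $v/2$. On this event $y$ is accepted, and any set drawn at scale $v$ with $g_J(\sigma)\ge v$ causes rejection.

Suppose $F(\sigma)\ge\lambda$. Values $g_J<\sqrt\lambda/2$ contribute at most $\lambda/4$, and every other value lies in some $[v,2v)$. Hence $\sum_v4v^2\Pr_J[g_J\ge v]\ge3\lambda/4$, so some $v$ has $\Pr_J[g_J\ge v]\ge\lambda/(8dv^2)$. The draws at that scale all miss this event with probability at most $\xi/2$. ∎

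**Sampling:** The mean of $F$ is at least $\gamma^2$. Since the sets $J$ overlap heavily, this mean might be carried by very few labelings. The next lemma limits how far that can happen.

For $f:\{\pm1\}^n\to(0,\infty)$ and $S\subseteq[n]$, let $f_S=\mathbb E[f\mid\sigma_S]$ and
$$H_f(S)=\frac1{\mathbb E[1/f_S]}=\min\big\{\mathbb E[fg^2]:\ g\text{ depends only on }\sigma_S,\ \mathbb Eg=1\big\}.$$
The equality is Cauchy–Schwarz. The minimum formula shows that $H_f(S)$ is concave in $f$, nonincreasing in $S$, and at most $\mathbb Ef$. It also gives
$$H_f(J)\le \mathbb E[fg_J^2]\,/\,(\mathbb Eg_J)^2.\tag{1}$$

**Lemma 2.2** *Let $S$ contain each element of $[n]$ independently with probability $p$. Put $a=1-2p$ if $0<p<1/2$, and $a=-\log_2(2p)$ if $1/2<p\le1$. With $\psi(u)=u^a/a$,*
$$\mathbb E_S\,\psi(H_f(S))\ge\mathbb E_\sigma\,\psi(f(\sigma)).$$

*Proof.* We first show that for $u,v>0$,
$$(1-p)\,\psi\Big(\frac{u+v}2\Big)+p\,\psi\Big(\frac{2uv}{u+v}\Big)\ge\frac{\psi(u)+\psi(v)}2.\tag{2}$$
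By homogeneity take $u,v=1\pm t$ with $|t|<1$. Their harmonic mean is then $1-t^2$. Expand $\psi(1-z)=1/a-\sum_{j\ge1}b_jz^j$, where $b_1=1$ and $b_{j+1}=b_j(j-a)/(j+1)>0$. The left side of (2) minus the right side equals $\sum_j(b_{2j}-pb_j)t^{2j}$, and
$$\frac{b_{2j}}{b_j}=\frac12\prod_{i=j}^{2j-1}\Big(1-\frac ai\Big).$$
If $0<a<1$, the product is at least $1-a\sum_i1/i\ge1-a=2p$. If $-1\le a<0$, it is at least $\prod_i(1+1/i)^{-a}=2^{-a}=2p$. So every coefficient is nonnegative, which proves (2).

Now induct on $n$, the case $n=0$ being an equality. Let $f^\pm$ be the restrictions of $f$ to $\sigma_n=\pm1$. For $S'\subseteq[n-1]$, put $u=H_{f^+}(S')$ and $v=H_{f^-}(S')$. The definition gives $H_f(S'\cup\{n\})=2uv/(u+v)$, and concavity gives $H_f(S')\ge(u+v)/2$. Since $\psi$ is increasing, (2) yields
$$\mathbb E_S\psi(H_f(S))\ge\tfrac12\,\mathbb E_{S'}\big[\psi(H_{f^+}(S'))+\psi(H_{f^-}(S'))\big].$$
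Apply the induction hypothesis to $f^+$ and $f^-$. ∎

**Proposition 2.3** *Fix any $x_1,\dots,x_n$, and let $\sigma$ be uniform.*

*(i) If $0<\delta<1$ and $n\ge8M+32\ln(4/\delta)$, then $\Pr[F(\sigma)<\gamma^2\delta^2/16]\le\delta/2$.*

*(ii) If $M\le n<2M$ and $\theta=\log_2(2M/n)$, then*
$$\Pr[F(\sigma)\ge\gamma^2/8]\ge\beta:=\frac{\gamma^\theta}{32\log_2(8/\gamma)}.$$

*Proof.* In each part let $\lambda$ be the stated threshold, $A=\{F<\lambda\}$ and $\mu=\Pr[A]$. Conditioned on $|S|\ge M$, a uniform $M$-subset $J$ of $S$ is uniform among the $M$-subsets of $[n]$, and $H_f(S)\le H_f(J)$.

(i) Take $p=1/4$ and $f=\mathbf 1_A+\eta$ with $\eta>0$. A Chernoff bound gives $\Pr[|S|<M]\le e^{-n/32}\le\delta/4$. By Lemma 2.2,
$$\mathbb E_J\sqrt{H_f(J)}\ge\mu-(\delta/4)\sqrt{1+\eta}.$$
By (1) and Jensen's inequality, $\mathbb E[fF]\ge\gamma^2\big(\mathbb E_J\sqrt{H_f(J)}\big)^2$. If $\mu>\delta/2$, letting $\eta\to0$ gives $\mathbb E[\mathbf 1_AF]>\gamma^2\delta^2/16=\lambda$. This contradicts the definition of $A$.

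(ii) Take $p=M/n$ and $\eta=\gamma/8$. Let $f=1$ on $A$ and $f=\eta$ elsewhere. Put $a_J=\mathbb E[\mathbf 1_Ag_J^2]$. Since $\mathbb E_Ja_J\le\lambda$, at least half of the sets $J$ have $a_J\le\gamma^2/4$. For these, (1) and $g_J^2\le2g_J$ give
$$H_f(J)\le\frac{a_J}{\gamma^2}+\frac{2\eta}{\gamma}\le\frac12.$$
An integer mean of a binomial distribution is also a median, so $\Pr[|S|\ge M]\ge1/2$. Thus $H_f(S)\le1/2$ with probability at least $1/4$, and $H_f(S)\le1$ always. Lemma 2.2 with $a=-\theta$ now gives
$$\frac{2^\theta-1}4\le\mathbb E_SH_f(S)^{-\theta}-1\le\mathbb Ef^{-\theta}-1=(1-\mu)(\eta^{-\theta}-1).$$
Use $2^\theta-1\ge\theta\ln2$ and $\eta^{-\theta}-1\le\theta\eta^{-\theta}\ln(1/\eta)$. Then $1-\mu\ge\eta^\theta/(4\log_2(1/\eta))\ge\beta$. ∎

**Proposed algorithm:** Algorithm 1 maintains a probabilistic classifier $\pi(s\mid x)$. Its function CHECK tells true labels from labels drawn from $\pi$. It first filters examples using the truncated weights of MadaBoost (Domingo & Watanabe, 2000). Labels drawn from $\pi$ are uniform after this filter, so the audit rejects them. Each round then updates $\pi$ by approximately conditioning on acceptance. The conditional probabilities are estimated by random playouts, a standard device in sequential prediction (Cesa-Bianchi & Shamir, 2013).

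---

**Algorithm 1** AuditBoost

**Input:** labeled examples from a distribution $P$; an integer $1\le k\le m$.

Set $\kappa=160k$, $\delta=e^{-\kappa}/2$, $n=8M+\lceil32\ln(4/\delta)\rceil$, $K=40n$, $R=\lceil80K/\kappa\rceil$, $q=\lceil(K/\delta)^2\rceil$ and $\pi_0\equiv1/2$.

**For** $r=1,\dots,R$: draw $t$ uniformly from $[K]$, and draw fresh examples $(x_i,y_i)$ for $i\in[K]\setminus\{t\}$. Define $\pi_r(\cdot\mid x)$ as follows.

1. Put $x_t=x$.
2. For each $s=\pm1$, run $\mathrm{CHECK}(\pi_{r-1},\sigma)$ independently $q$ times. In each run, $\sigma_i=y_i$ for $i<t$, $\sigma_t=s$, and $\sigma_i\sim\pi_{r-1}(\cdot\mid x_i)$ independently for $i>t$.
3. Let $\hat V(s)$ be $\delta$ plus the fraction of accepting runs. Set $\pi_r(s\mid x)\propto\pi_{r-1}(s\mid x)\hat V(s)$.

**Return** the classifier that picks the likelier label under $\pi_r$, for one uniform $r\in\{0,\dots,R-1\}$.

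**function** $\mathrm{CHECK}(\pi,\sigma)$

1. Mark each $i\in[K]$ independently with probability $\min\{1,\pi(-\sigma_i\mid x_i)/\pi(\sigma_i\mid x_i)\}$.
2. If fewer than $n$ positions are marked, reject.
3. Otherwise run $\mathrm{AUDIT}(\gamma^2\delta^2/16,\delta/2)$ on the first $n$ marked positions.

---

Each value $\pi_r(\cdot\mid x)$ is computed when first needed and then stored. An instance therefore costs at most $2qR$ audits in total. In the analysis we may regard $\pi_r$ as a random function drawn on all of $X$ in round $r$.

**Analysis:** As in HumanBoost, the potential is the logistic risk, here written $\mathcal R(\pi)=\mathbb E_{x\sim P}[-\ln\pi(c(x)\mid x)]$. Put $\mathrm{err}(\pi)=\Pr_{x\sim P}[\pi(c(x)\mid x)\le1/2]$.

**Lemma 2.4** *For every $P$, Algorithm 1 uses $O(m^2/k)$ labeled examples and has expected error at most $1/10$.*

*Proof.* It uses $R(K-1)=O(m^2/k)$ examples. Fix a round and condition on $\pi=\pi_{r-1}$. With a test point $x\sim P$ in position $t$, the instances $x_1,\dots,x_K$ are i.i.d. and independent of $t$.

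Given these instances, let $V_j(\sigma_1,\dots,\sigma_j)$ be $\delta$ plus the acceptance probability of CHECK when the remaining labels are drawn from $\pi$. Exact estimates would produce
$$\pi^*(s\mid x_t)=\pi(s\mid x_t)\,\frac{V_t(y_{<t},s)}{V_{t-1}(y_{<t})}.$$
Averaging over $t$ telescopes:
$$\mathbb E\ln\frac{\pi^*(y_t\mid x_t)}{\pi(y_t\mid x_t)}=\frac1K\,\mathbb E\ln\frac{V_K(y)}{V_0}.\tag{3}$$

Suppose all labels are drawn from $\pi$. The probability that position $i$ is marked and has label $s$ is $\min\{\pi(1\mid x_i),\pi(-1\mid x_i)\}$, whichever $s$ is. Given the marks, the marked labels are therefore independent and uniform. By Propositions 2.1 and 2.3(i), CHECK accepts with probability at most $\delta$. Hence $V_0\le2\delta$, and $\ln(V_K(y)/V_0)\ge-\ln2$ always.

Now suppose $\mathrm{err}(\pi)\ge1/20$. The number of positions with $\pi(y_i\mid x_i)\le1/2$ is binomial with mean at least $2n$. By Chebyshev's inequality it is at least $n$ with probability at least $1/2$. Under the true labels all these positions are marked. On this event $V_K(y)\ge1/2$, so $\ln(V_K(y)/V_0)\ge\kappa-\ln2$.

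It remains to account for estimation. Let $e_s=\ln(\hat V(s)/V_t(y_{<t},s))$. Both terms of the ratio are at least $\delta$, so $\mathbb E|e_s|\le1/(2\delta\sqrt q)\le1/(2K)$. Moreover,
$$\Big|\ln\frac{\pi_r(s\mid x)}{\pi^*(s\mid x)}\Big|=\Big|e_s-\ln\sum_{s'}\pi^*(s'\mid x)\exp(e_{s'})\Big|\le|e_1|+|e_{-1}|.$$
Combining these bounds with (3),
$$\mathbb E[\mathcal R(\pi_r)\mid\pi]\le\mathcal R(\pi)-\frac{\kappa}{2K}\,\mathbf 1[\mathrm{err}(\pi)\ge1/20]+\frac2K.$$
Sum over rounds, using $\mathcal R(\pi_0)=\ln2$ and $\mathcal R\ge0$:
$$\frac1R\sum_{r=0}^{R-1}\Pr[\mathrm{err}(\pi_r)\ge1/20]\le\frac{2K}{\kappa R}+\frac4\kappa\le\frac1{20}.$$
The expected error is thus at most $1/20+1/20$. ∎

Passing from error $1/10$ to error $\epsilon$ is a routine use of smooth boosting by filtering (cf. Freund, 1995; Barak et al., 2009). We include the argument for completeness.

**Theorem 2.5** *Suppose the learner has held-out edge $\gamma$, and lessons may contain arbitrary labels and the test instance. Let $0<\epsilon\le1/2$, and let $1\le k\le m$ be an integer. There is a booster that, for every distribution $P$, has expected error at most $\epsilon$ from*
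$$O\Big(\frac{m^2}{k\,\epsilon}\log\frac1\epsilon\Big)$$
*labeled examples. Training and one prediction take $e^{O(k)}\,\mathrm{poly}(m/\epsilon)\,\gamma^{-2}\log^4(2/\gamma)$ calls.*

*Proof.* Let $N_1$ be the sample size in Lemma 2.4. Put $\Phi(z)=e^z$ for $z\le0$ and $\Phi(z)=1+z$ for $z\ge0$, with derivative $w(z)=\min(1,e^z)$. We have $w(z+s)\le e^sw(z)$ for $s\ge0$, and the reverse inequality for $s\le0$. Integrating,
$$\Phi(z+s)-\Phi(z)\le w(z)(e^s-1)\quad\text{for all }s.\tag{4}$$

Start with $G=0$ and $b=\ln\epsilon$, and write $z(x)=b-c(x)G(x)$. Repeat the following $T=\lceil4\ln(1/\epsilon)\rceil$ times, and then output $\mathrm{sign}(G)$.

1. Draw $\lceil16N_1/\epsilon\rceil$ examples and keep each with probability $w(z(x))$.
2. If at least $N_1$ are kept, run Algorithm 1 on the first $N_1$ and add its classifier to $G$. Otherwise call the round a failure.
3. In either case, increase $b$ by $1/2$.

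Let $\nu=\mathbb E_Pw(z)$ at the start of a round. The kept examples are i.i.d. from $P$ reweighted by $w$. By (4) and Lemma 2.4, a successful round changes $\mathbb E_P\Phi(z)$ in expectation by at most $\nu(0.9e^{-1/2}+0.1e^{3/2}-1)<0$.

A failure increases it by at most $0.65\nu$. If $\nu>\epsilon/4$, Chebyshev's inequality bounds the probability of failure by $\epsilon/(9\nu)$. Hence $\nu\Pr[\text{failure}]\le\epsilon/4$ in all cases, and the expected increase per round is at most $\epsilon/6$.

At the end, $\mathbb E\Phi(z)\le\epsilon(1+T/6)$ and $b\ge T/4$. Every misclassified point has $\Phi(z)\ge1+T/4$, so the expected error is at most $\epsilon$. The sample size is $T\lceil16N_1/\epsilon\rceil$. Each sampled instance and the test instance cost at most $2qRT$ audits, and Proposition 2.1 bounds the calls per audit. ∎

**Remark:** Taking $k=1$ gives the bound in the abstract. The power of $\gamma$ in the number of calls is optimal, for the usual reason (Freund, 1995). A learner whose answer has mean $\gamma c(x)$, whatever the lesson, has held-out edge $\gamma$. Reading one unseen label from it takes $\Omega(\gamma^{-2})$ calls.

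**Slightly longer lessons:** Part (ii) of Proposition 2.3 shows that amplification begins well before the lesson has doubled. We use the hybrid argument (Yao, 1982; Helmbold & Warmuth, 1995).

**Theorem 2.6** *Let $M\le n<2M$ and $\theta=\log_2(2M/n)$. A learner with lessons of size $m$ and held-out edge $\gamma$ can be converted into one with lessons of size $n-1$ and held-out edge at least*
$$\frac{\gamma^\theta}{32\,n\log_2(8/\gamma)}.$$
*Each answer uses $O(\gamma^{-2}\log^4(2/\gamma))$ calls, whose lessons may contain made-up labels and the query.*

*Proof.* Order the query and the $n-1$ examples uniformly at random, and let $t$ be the position of the query. Keep the labels before $t$, and assign independent uniform labels from $t$ onward. Run $\mathrm{AUDIT}(\gamma^2/8,\beta/4)$, with $\beta$ from Proposition 2.3(ii). Answer $\sigma_t$ if it accepts and $-\sigma_t$ otherwise.

To compute the held-out edge, fix the order of the $n$ instances. The position $t$ is then uniform. Let $\alpha_j$ be the acceptance probability when the first $j$ labels are true and the rest are uniform. Given $\sigma_t=y_t$, the audit accepts with probability $\alpha_t$. Given $\sigma_t=-y_t$, it accepts with probability $2\alpha_{t-1}-\alpha_t$. The expected score is the difference, $2(\alpha_t-\alpha_{t-1})$, whose average over $t$ is $2(\alpha_n-\alpha_0)/n$.

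Propositions 2.1 and 2.3(ii) give $\alpha_n\ge1-\beta/4$ and $\alpha_0\le1-\beta+\beta/4$. The edge is therefore at least $\beta/n$. ∎

## 3. Examples and Lower Bounds

We present two synthetic tasks. The first shows that the exponent in Theorem 2.6 is optimal. The second shows why our lessons go outside the labeled sample.

### 3.1. Tribes Task

This task is a random version of the tribes function (Ben-Or & Linial, 1985). Its learner knows the target only through the lesson. The bound therefore holds for every method, whether or not it treats the learner as a black box.

**Theorem 3.1** *Let $M\le n<2M$, $\theta=\log_2(2M/n)$ and $2^{-\sqrt M}\le\gamma\le1/M$. There are a nonempty class $\mathcal C$ on $X=[n]$ and one learner, with lessons of size $m$, that has held-out edge $\gamma$ for every $c\in\mathcal C$. If a single learner with lessons of size $n-1$ has held-out edge $\Gamma$ for every $c\in\mathcal C$, then*
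$$\Gamma\le6n\,(M\gamma)^\theta.$$

*Proof.* Put $p=M/n$ and $\ell=\lfloor\log_2(2/(M\gamma))\rfloor$. Then $1\le\ell\le\sqrt M$ and $2^{-\ell}\le M\gamma\le2^{1-\ell}$. A uniform $\ell$-set lies inside a given $M$-set with probability
$$\prod_{i<\ell}\frac{M-i}{n-i}\ge p^\ell\Big(1-\frac{\ell^2}{2M}\Big)\ge\frac{p^\ell}2.$$
Draw $\lceil2np^{-\ell}\rceil$ such sets independently and call them tribes. A given $M$-set contains no tribe with probability at most $e^{-n}$. There are at most $2^n$ such sets, so we can fix the tribes so that every $M$-set $J$ contains one. Choose one for each $J$ and call it $E(J)$. Let $\mathcal C$ consist of the labelings in which every tribe has a positive member.

The lesson and the query together form an $M$-set $J$. Write $E(J)=\{u_1<\dots<u_\ell\}$. If the query is $u_j$ and the lesson labels $u_1,\dots,u_{j-1}$ all negative, the learner answers with mean $2^{j-\ell}$. In every other case it tosses a fair coin. For $c\in\mathcal C$, let $u_j$ be the first positive member of $E(J)$. The expected score is
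$$\frac1M\Big(2^{j-\ell}-\sum_{i=1}^{j-1}2^{i-\ell}\Big)=\frac{2^{1-\ell}}M\ge\gamma.$$

By a union bound, the fraction $\tau$ of labelings outside $\mathcal C$ satisfies
$$\tau\le3np^{-\ell}2^{-\ell}=3n\,2^{-\theta\ell}\le3n(M\gamma)^\theta.$$
For any learner with lessons of size $n-1$, the expected score on $[n]$ averages to zero over all labelings. It is at least $\Gamma$ on $\mathcal C$ and at least $-1$ elsewhere. Hence $\Gamma(1-\tau)\le\tau$, and so $\Gamma\le\tau(1+\Gamma)\le2\tau$. ∎

Theorems 2.6 and 3.1 differ by a factor $O(m^3\log(2/\gamma))$. They pin down the exponent when $\gamma$ lies in the stated range and $\log(1/\gamma)/\log m\to\infty$.

### 3.2. Tournament Task

Here the learner has prior knowledge of the target, hidden by noise that cancels in every leave-one-out score.

**Proposition 3.2** *Let $\gamma\le1/4$. Consider a black-box booster that draws $N\le m/(640\gamma^2)$ labeled examples and builds all lessons from the sampled instances, with any labels and any number of calls. For some target, distribution and learner with held-out edge $\gamma$, its expected error exceeds $1/10$.*

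*Proof.* Let $P$ be uniform on a finite set $X$ with $|X|\ge\max(10N,M)$, divided into $B=\lceil m/2\rceil$ equal blocks. Choose $c$ uniformly. For each pair in a common block, independently draw $Z(x,x')=-Z(x',x)$ with density $\varphi(u)=2\cos^2(\pi u)$ on $[-1/2,1/2]$.

On query $x$, the learner picks a uniform lesson instance $x'$ in the block of $x$ and answers with mean $c(x)(2\gamma+Z(x,x'))$. If there is none, it tosses a fair coin. In any $M$-set the noise terms cancel in pairs, and at most $B\le M/2$ instances are alone in their blocks. The held-out edge is therefore at least $\gamma$.

Let $x$ be a test point outside the sample, with $j$ distinct sampled instances in its block. Reveal to the booster the $j$ numbers $c(x)(2\gamma+Z(x,x'))$. They determine the law of every answer at $x$. The sample labels and the laws of all other available answers are independent of these numbers and of $c(x)$. Given $c(x)$, the numbers are i.i.d. with density $\varphi(\cdot-2\gamma c(x))$.

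Since $\int((\sqrt\varphi)')^2=\pi^2$, the two possible densities have Hellinger affinity $\alpha\ge1-8\pi^2\gamma^2$. By Le Cam's inequality, the error at $x$ is at least $\alpha^{2j}/4\ge(1-16\pi^2\gamma^2j)/4$. The test point lies outside the sample with probability at least $9/10$, and $\mathbb Ej\le N/B$. The expected error is thus at least
$$\frac14\Big(\frac9{10}-\frac{16\pi^2\gamma^2N}B\Big)>\frac1{10}.$$
Some fixed choice of $c$ and $Z$ attains this average. ∎

### 3.3. Remaining Gap

We have not determined the best dependence on $m$ with polynomially many calls. On targets with at most $\lfloor m/4\rfloor$ positive instances, the learner that always answers $-1$ has held-out edge $1/2$. This class has VC dimension $\lfloor m/4\rfloor$, so $\Omega(m/\epsilon)$ labels are necessary for large $m$ and small $\epsilon$ (Ehrenfeucht et al., 1989). Theorem 2.5 meets this bound within $O(\log(1/\epsilon))$ at $k=m$, where the calls are exponential in $m$. At $k=1$ it is a further factor $m$ away.

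## References

Barak, B., Hardt, M., and Kale, S. The uniform hardcore lemma via approximate Bregman projections. In *SODA*, 2009.

Ben-Or, M. and Linial, N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

Blanc, G., Hayderi, A., Koch, C., and Tan, L.-Y. The sample complexity of smooth boosting and the tightness of the hardcore theorem. arXiv:2409.11597, 2024.

Cesa-Bianchi, N. and Shamir, O. Efficient transductive online learning via randomized rounding. In *Empirical Inference*. Springer, 2013.

Daskalakis, C. and Golowich, N. Is efficient PAC learning possible with an oracle that responds 'Yes' or 'No'? arXiv:2406.11667, 2024.

Domingo, C. and Watanabe, O. MadaBoost: A modification of AdaBoost. In *COLT*, 2000.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

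Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

Goldreich, O. On multiple input problems in property testing. In *APPROX/RANDOM*, 2014.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

Helmbold, D. P. and Warmuth, M. K. On weak learning. *Journal of Computer and System Sciences*, 50(3), 1995.

Korten, O. Top-down lower bounds for all depths. Preprint, 2026. Cited from memory.

Kothari, P. K. and Livni, R. Improper learning by refuting. In *ITCS*, 2018.

Pareek, H. and Ravikumar, P. Human boosting. In *ICML*, 2013.

Vadhan, S. On learning vs. refutation. In *COLT*, 2017.

Yao, A. C. Theory and applications of trapdoor functions. In *FOCS*, 1982.
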